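# A NEWTON METHOD FOR THE MULTIVARIATE EIGENVALUE PROBLEM WITH EVENTUAL CUBIC CONVERGENCE AT SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Newton method for the multivariate eigenvalue problem (MEP) converges quadratically when it starts near a solution at which a certain saddle-point matrix is nonsingular. We propose a ramified Newton method that needs neither assumption. For every real symmetric matrix, every partition, and almost every choice of one auxiliary unit vector, it converges in exact arithmetic from every starting point to a solution, and the convergence is eventually Q-cubic. The limit may be singular and nonisolated. A least-squares version, started near any prescribed solution, converges at the same rate to a solution in the same connected component. The initial phase is finite, but we give no explicit bound on its length. Each later iteration needs one factorization and at most $7c$ linear solves, where $c$ is a winding number that need not be known in advance. For a fixed number of blocks, $c$ is polynomially bounded in the dimension. It equals one at nonsingular and Morse–Bott solutions, and for the basic version it is at most three at every global maximizer of a two-block problem.

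**Key words.** multivariate eigenvalue problem, maximal correlation, Newton method, singular solution, Puiseux series, cubic convergence, global convergence

**AMS subject classifications.** 62H20, 65F15, 65H10, 65K05

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and let $n=n_1+\cdots+n_m$ with positive integers $n_i$. Split $x\in\mathbb R^n$ into blocks $x_i\in\mathbb R^{n_i}$, and associate with $\lambda\in\mathbb R^m$ the matrix $\Lambda=\operatorname{diag}\{\lambda_1I_{n_1},\dots,\lambda_mI_{n_m}\}$. The multivariate eigenvalue problem (MEP) is

$$
Ax=\Lambda x,\qquad x\in\mathcal M:=\{x:\ \|x_i\|=1,\ i=1,\dots,m\}.\tag{1.1}
$$

All norms are Euclidean. The solutions are the critical points of $r(x)=x^\top Ax$ on $\mathcal M$. Maximizing $r$ on $\mathcal M$ is the maximal correlation problem (MCP), which goes back to Hotelling [10] and Horst [9]; see Chu and Watterson [3].

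Zhang [24] extended the Rayleigh quotient iteration to (1.1) as a Riemannian Newton method. His main result [24, Theorem 3.3] states that the method converges at least quadratically to a solution $x^*$ under two assumptions: a saddle-point matrix $G_{x^*}$ is nonsingular, and the starting point is close to $x^*$. He verifies nonsingularity at a global maximizer if $A$ is nonnegative irreducible, or if $m=2$ and a certain eigenvalue is simple [24, Theorem 3.4].

Several other results bear on these assumptions.

- Trust-region methods [1, 5] and the alternating variable method [25] converge globally. The fast local rates in [1, 5] require a nonsingular Hessian.
- Nguyen's Rayleigh–Chebyshev iteration [17] is cubic at nonsingular solutions.
- For the 2D eigenvalue problem, which contains the case $m=2$, Lu, Su, and Bai [13] prove quadratic convergence at nonsingular solutions and leave the general singular case open.
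- Under the Morse–Bott condition or a Lipschitz error bound, regularized methods converge quadratically [19] or cubically [4] to nonisolated solutions. Both conditions can fail at a global maximizer when $n=3$ (Example 1).
- Deflation restores local quadratic convergence at isolated multiple roots [11, 12] and extends to nonisolated roots [8]. It modifies the system using rank or multiplicity information at the unknown root.
- Real algebraic algorithms [6, 20] need no regularity. They are global elimination procedures whose cost bounds are exponential in $m$ or $n$, whatever the type of the solution.

In this paper we remove both assumptions of [24, Theorem 3.3] and raise the order to three. Our iteration depends on a unit vector $a$. For every $A$, every partition, and almost every $a$, we prove the following in exact arithmetic.

1. From every starting point the iteration converges to a solution of (1.1), eventually Q-cubically (Theorem 3.3).
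2. Started near any solution $\bar x$, its least-squares version converges at this rate to a solution in the connected component of $\bar x$, hence to $\bar x$ if $\bar x$ is isolated. At a global maximizer the basic version has the same property (Theorem 3.4).
3. Each late iteration uses one factorization of order $n+m$ and at most $7c$ solves. For the basic version $c\le\prod_i2n_i$, and $c\le3$ at every global maximizer when $m=2$. For both versions $c=1$ at Morse–Bott solutions (Theorem 4.2).

No rank is estimated and the system is never enlarged. To our knowledge, no Newton-type iteration for the MEP was previously known to converge superlinearly without a regularity or isolation assumption. We do not claim that the limit in item 1 is a maximizer, and we give no explicit bound on the work done before the cubic phase.

The construction draws on earlier ideas. Multiplying a Newton step by a multiplicity is due to Schröder [21]. Expanding a homotopy path in a root of its parameter is the basis of the power series endgame of Morgan, Sommese, and Wampler [15]. Such reparametrizations have been used to accelerate interior-point methods for complementarity problems [23] and, recently, for semidefinite optimization [14]. Lemma 2.2 is a form of Puiseux's theorem with parameters [18]. What we add is a step that cubes the path parameter with a single factorization, a test that keeps the iterates on one branch without knowledge of its winding number, and the resulting theorems for the nonconvex problem (1.1).

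Section 2 collects preliminaries. Section 3 presents the method and its convergence. Section 4 bounds the winding number, and section 5 concludes.

## 2. Preliminaries

Put $\rho_i(x)=x_i^\top(Ax)_i$, $\Lambda(x)=\operatorname{diag}\{\rho_i(x)I_{n_i}\}$, and $\delta x=Ax-\Lambda(x)x$. A point $x\in\mathcal M$ solves (1.1) exactly when $\delta x=0$. We use two objectives,

$$
f_1(x)=\tfrac12x^\top Ax,\qquad f_2(x)=\tfrac12\sum_i\rho_i(x)^2-\tfrac12x^\top A^2x .
$$

On $\mathcal M$ we have $f_2=-\frac12\|\delta x\|^2$. The *basic version* of the method uses $f_1$ and the *least-squares version* uses $f_2$. Most arguments hold for any real polynomial $f$.

Let $P_x=\operatorname{diag}\{I-x_ix_i^\top\}$, so that $\operatorname{grad}f(x)=P_x\nabla f(x)$. For $z=(x,\lambda)$ define

$$
\Psi(z)=\nabla f(x)-\Lambda x,\qquad
F(z)=\Big(\Psi(z),\ \tfrac12\big(1-x_i^\top x_i\big)_{i=1}^m\Big).
$$

The Jacobian of $F$ is

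$$
G(z)=\begin{bmatrix}\nabla^2f(x)-\Lambda&-X\\-X^\top&0\end{bmatrix},\qquad X=\operatorname{diag}\{x_1,\dots,x_m\}.
$$

For $f=f_1$ and $\Lambda=\Lambda(x)$ this is the matrix $G_x$ of [24].

Let $\mathcal Z=\mathcal M\times\mathbb R^m$ and $\lambda_f(x)=X^\top\nabla f(x)$. For $z\in\mathcal Z$,

$$
P_x\Psi(z)=\operatorname{grad}f(x),\qquad
\|\Psi(z)\|^2=\|\operatorname{grad}f(x)\|^2+\|\lambda-\lambda_f(x)\|^2.\tag{2.1}
$$

The map $\Pi$ normalizes each block of $x$ and leaves $\lambda$, if present, unchanged.

We use four standard facts.

**(F1)** The critical set of a polynomial $f$ on $\mathcal M$ is compact and has finitely many connected components, and $f$ is constant on each of them [2].

**(F2)** Let $\mathcal X$ be a smooth complex affine variety of pure dimension $n$, and let $\Psi:\mathcal X\to\mathbb C^n$ be polynomial. There is a nonzero polynomial $R(b)$ such that, over $\{R\ne0\}$, the map $\Psi$ is a finite covering with invertible differential, and each coordinate on $\mathcal X$ satisfies a monic equation with coefficients in $\mathbb C[b,1/R]$. This is generic finiteness together with generic smoothness; see [16, Chapter 3].

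**(F3)** The number of isolated solutions of a square polynomial system is at most its multihomogeneous Bézout number [22, Chapter 8].

**(F4)** If $m=2$, a solution $x^*$ is a global maximizer of the MCP if and only if $\Lambda(x^*)-A$ is positive semidefinite [7].

**Lemma 2.1.** *There is a constant $C_0$, depending only on $f$ and the partition, such that $\|F(\hat z)-(b,0)\|\le\eta\le1/4$ implies that $\Pi\hat z$ is defined and*
$$\|\Psi(\Pi\hat z)-b\|\le C_0(1+\|b\|)\eta .$$

*Proof.* Write $\hat z=(y,\lambda)$. Since $|1-\|y_i\|^2|\le2\eta$, the vector $y$ lies in a fixed compact set, and $N=\operatorname{diag}\{\|y_i\|^{-1}I_{n_i}\}$ satisfies $\|N-I\|\le3\eta$. As $N$ commutes with $\Lambda$,
$$\Psi(\Pi\hat z)=\big[\nabla f(Ny)-N\nabla f(y)\big]+N\Psi(\hat z).$$
The bracket is $O(\eta)$, and $\|N\Psi(\hat z)-b\|\le\|N\|\eta+3\eta\|b\|$. ∎

The next lemma describes all real points whose residual is small and points nearly in a given direction.

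**Lemma 2.2.** *For almost every unit vector $a\in\mathbb R^n$ there are $T>0$, an open ball $V\subset\mathbb C^n$ centered at $a$, and finitely many holomorphic maps*
$$\xi:\{s\in\mathbb C:|s|^{c}<T\}\times V\to\mathbb C^{n+m},$$
*each with its own positive integer $c=c(\xi)$, with the following properties.*

(i) *$F(\xi(s,d))=(s^cd,0)$, and $\xi$ is real for real arguments.*

(ii) *For each $d$, the map $s\mapsto\xi(s,d)$ is injective on $s\ne0$, and $G(\xi(s,d))$ is nonsingular there.*

(iii) *The connected components of*
$$\mathcal Y=\{(z,t,d):\ z\in\mathcal Z,\ 0<t<T,\ d\in V\cap\mathbb R^n,\ \Psi(z)=td\}$$
*are the graphs $z=\xi(t^{1/c},d)$.*

*Proof.* Apply (F2) to $\mathcal X=\{z\in\mathbb C^{n+m}:x_i^\top x_i=1\text{ for all }i\}$. The differential of $\Psi|_{\mathcal X}$ is invertible exactly when $G$ is nonsingular.

Let $R_0$ be the nonzero homogeneous part of $R$ of lowest degree, say $N_0$. Almost every real unit vector $a$ has $R_0(a)\ne0$. For such $a$ we can choose $V\not\ni0$, $T$, and $\kappa>0$ so that
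$$|R(td)|\ge\kappa|t|^{N_0}\qquad(0<|t|<T,\ d\in V).$$

Pull the covering back by $(t,d)\mapsto td$. The base $\{0<|t|<T\}\times V$ has fundamental group $\mathbb Z$, so each connected component of the covering is isomorphic to $(s,d)\mapsto(s^c,d)$ for some $c$. This gives holomorphic maps $\xi$, defined for $s\ne0$, that satisfy the identity in (i) and property (ii). The monic equations in (F2) give $\|\xi\|\le C|s|^{-N_1}$ for some $N_1$. Thus $\xi$ has at worst a pole of finite order along $s=0$.

Consider the finitely many maps $\xi(\omega s,d)$ with $\omega^c=1$. Each triple in $\mathcal Y$ is attained at $s=t^{1/c}>0$ by exactly one of them. Keep only the maps that attain such a triple, and call them $\xi$ again. Then $\xi(s,d)$ and $\overline{\xi(\bar s,\bar d)}$ are two lifts of $(s,d)\mapsto s^cd$ that agree at one point. They therefore coincide, so $\xi$ is real for real arguments.

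By (2.1) and the compactness of $\mathcal M$, $\xi$ is bounded for real arguments. Its Laurent coefficients of negative index therefore vanish for real $d$, and hence for all $d\in V$. So $\xi$ extends holomorphically to $s=0$. Finally, the graphs in (iii) are finitely many disjoint, connected, relatively closed sets that cover $\mathcal Y$. ∎

We call the maps $\xi$ *sheets*, and $c(\xi)$ the *winding number* of the sheet.

A unit vector $a$ is *admissible* if Lemma 2.2 holds for it, and if $P_xa\ne0$ at every critical point $x$ lying in a component of $\mathcal M$ on which $f$ is not constant. Almost every unit vector is admissible. Indeed, these critical points form a null set by analyticity, and if no block of $a$ vanishes, then $P_xa=0$ forces $x_i=\pm a_i/\|a_i\|$ for all $i$.

## 3. Ramified Newton method for the MEP

### 3.1. The iteration

The nonsingularity assumption cannot be dropped while keeping the iteration of [24].

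**Example 1.** Let $(n_1,n_2)=(2,1)$ and $A=-vv^\top$ with $v=(1,0,-1)^\top$. At $x=(\cos\theta,\sin\theta,1)^\top$ we have $r=-(1-\cos\theta)^2$, so $\theta=0$ is an isolated global maximizer. The Riemannian Newton step is
$$\theta_+=\theta-\arctan\big(r'(\theta)/r''(\theta)\big)=\tfrac23\theta+O(\theta^3).$$
The convergence is linear. Since $\|\delta x\|$ is of order $|\theta|^3$, no Lipschitz error bound holds.

Our method keeps a point $z\in\mathcal Z$ and a parameter $t\in(0,1/2]$. These determine a vector $e$ through

$$
\Psi(z)=ta+t^2e.\tag{3.1}
$$

The method has two kinds of steps.

*The Newton step.* Put $b(\tau)=\tau ta+\tau^2t^2e$, so that $b(1)=\Psi(z)$. If $G(z)$ is nonsingular, there is a unique power series $W(h)=\sum_jw_jh^j$ with $w_0=z$ and $F(W(h))=(b(1-h),0)$. With $[h^j]$ denoting the coefficient of $h^j$, its coefficients solve

$$
G(z)\,w_j=[h^j]\Big\{(b(1-h),0)-F\big(w_0+\cdots+w_{j-1}h^{j-1}\big)\Big\},\qquad j\ge1.\tag{3.2}
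$$

All these systems have the same matrix. For a positive integer $c$, let $Z_c(u)$ be the Taylor polynomial of degree $7c$ at $u=0$ of $W(1-(1-u)^c)$. Its *defect* is the vector polynomial

$$
D_c(u)=F(Z_c(u))-\big(b((1-u)^c),0\big).
$$

We write $|D_c|$ for the sum of the norms of its coefficients.

*The ascent step.* Fix any $L\ge\max_{\mathcal M}\|\nabla^2f\|+2\max_{\mathcal M}\|\nabla f\|+2$, and put $g_t(x)=f(x)-t\,a^\top x$. The procedure $\mathrm{Ascent}(x,t)$ repeats
$$x\leftarrow\Pi\big(x+L^{-1}\operatorname{grad}g_t(x)\big)$$
until $\|\operatorname{grad}g_t(x)\|\le t^2$. It returns $z=(x,\lambda)$ with $\lambda=X^\top(\nabla f(x)-ta)$. Then $\Psi(z)-ta=\operatorname{grad}g_t(x)$, so (3.1) holds with $\|e\|\le1$.

For a unit tangent vector $v$, the curve $\theta\mapsto\Pi(x+\theta v)$ has speed at most $1$ and acceleration at most $2$. Hence, with $g=\operatorname{grad}g_t(x)$,

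$$
g_t(\Pi(x+\theta g))\ge g_t(x)+\tfrac12\theta\|g\|^2\qquad(0\le\theta\le1/L).\tag{3.3}
$$

The procedure therefore terminates. Its iterates are joined by a curve in $\mathcal M$ on which $g_t$ never falls below its initial value.

**Algorithm 1: Ramified Newton method.** Given $f$, a unit vector $a$, and $x^{\rm in}\in\mathcal M$:

1. Stop if $\operatorname{grad}f(x^{\rm in})=0$. Otherwise set $t_0=\min\{1/2,\|\operatorname{grad}f(x^{\rm in})\|\}$, $z^{(0)}=\mathrm{Ascent}(x^{\rm in},t_0)$, and $k=0$.
2. Put $z=z^{(k)}$ and $t=t_k$. Factorize $G(z)$. If it is singular, go to Step 4.
3. For $c=1,2,\dots,\lfloor\log_2(1/t)\rfloor$, continue (3.2) up to $j=7c$ and form $Z_c$ and $D_c$. At the first $c$ with $|D_c|\le t^7$, set
$$z^{(k+1)}=\Pi Z_c(1-t^{2/c}),\qquad t_{k+1}=t^3,$$
and go to Step 5. If no $c$ passes, go to Step 4.
4. Set $t_{k+1}=t/2$ and $z^{(k+1)}=\mathrm{Ascent}(x^{(k)},t_{k+1})$.
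5. Increase $k$ by one and return to Step 2.

Here $x^{(k)}$ is the first component of $z^{(k)}$.

An iteration that accepts the integer $c$ performs one factorization and $7c$ solves. The remaining work is arithmetic with polynomials of degree $O(c)$. For $f_1$ and $f_2$ the total is $O(n^3+c^2n^2+c^4)$ operations, counting a root of a positive scalar as one operation.

### 3.2. Local convergence

We begin with a bound that holds at all iterations and for every unit vector $a$. Let $e_k$ be the vector in (3.1) at iteration $k$, and put $E=2\exp(2C_0)$.

**Lemma 3.1.** *For all $k$, we have $t_k\le2^{-k-1}$ and $\|e_k\|\le E$. If Step 3 succeeds at iteration $k$, then $(z^{(k)},t_k,e_k)$ is joined to $(z^{(k+1)},t_{k+1},e_{k+1})$ by a continuous curve $(z',t',e')$ on which*
$$z'\in\mathcal Z,\qquad\Psi(z')=t'a+t'^2e',\qquad t_k^3\le t'\le t_k,\qquad\|e'\|\le E.$$

*Proof.* Each iteration reduces $t$ by a factor of at least two. This gives the first bound and $\sum_kt_k\le1$.

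Suppose that $c$ is accepted, and drop the index $k$. For $0\le u\le1-t^{2/c}$ put
$$z'=\Pi Z_c(u),\qquad t'=(1-u)^ct,\qquad e'=(\Psi(z')-t'a)/t'^2 .$$
We have $\|D_c(u)\|\le t^7$. The vector $b=b((1-u)^c)=t'a+t'^2e$ satisfies $1+\|b\|\le2(1+\|e\|)$. By Lemma 2.1, $z'$ is defined and
$$\|e'-e\|\le2C_0(1+\|e\|)\,t^7/t'^2\le2C_0(1+\|e\|)\,t .$$
Thus $1+\|e'\|\le(1+\|e\|)(1+2C_0t)$. Each call of Ascent resets $1+\|e\|$ to at most $2$. Since $\prod_k(1+2C_0t_k)\le\exp(2C_0)$, the bound by $E$ follows. ∎

We write $\alpha_k\asymp\beta_k$ if $\alpha_k/\beta_k$ lies between two positive constants for all large $k$.

**Proposition 3.2.** *Let $f$ be a real polynomial and let $a$ be admissible. There is $T_*>0$, independent of $x^{\rm in}$, such that the following holds whenever $t_{k_0}\le T_*$.*

(i) *The iterates with $k\ge k_0$ lie on a single sheet $\xi$. At each of them $G$ is nonsingular and Step 3 accepts an integer not exceeding $c(\xi)$.*

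(ii) *They converge to $z^*=(x^*,\lambda^*)=\xi(0,a)$, the point $x^*$ is critical for $f$ on $\mathcal M$, and*
$$\|x^{(k+1)}-x^*\|\asymp\|x^{(k)}-x^*\|^3 .$$

*Proof.* There are finitely many sheets. We can therefore choose $\varrho>0$ such that, for every sheet, with $c=c(\xi)$, and every $\|e\|\le E$, the function
$$\zeta(\sigma)=\xi(\sigma,a+\sigma^ce)$$
is holomorphic on a neighborhood of $|\sigma|\le\varrho$ and bounded on that disc by one constant $C_1$. Take $T_*<T$ so small that $a+te\in V$ whenever $t\le T_*$ and $\|e\|\le E$. Require also that $T_*^{1/c}\le\varrho/2$ and $\log_2(1/T_*)\ge c$ for every sheet.

*The winding number passes the test.* Let $t=t_k\le T_*$ and $e=e_k$. Then $(z^{(k)},t,a+te)\in\mathcal Y$. By Lemma 2.2, $z^{(k)}=\zeta(s)$ for some sheet $\xi$, where $c=c(\xi)$ and $s=t^{1/c}$. Moreover, $G(z^{(k)})$ is nonsingular. Now
$$F\big(\zeta((1-u)s)\big)=\big(b((1-u)^c),0\big).$$
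By uniqueness of the power series solution, $W(1-(1-u)^c)=\zeta((1-u)s)$. Cauchy's estimate on $|u|\le\varrho/(2s)$ gives

$$
\|[u^j]Z_c(u)\|\le C_1(2s/\varrho)^j.\tag{3.4}
$$

Since $F$ is a fixed polynomial map, (3.4) implies $[u^j]F(Z_c(u))=O(s^j)$, uniformly in $e$. The coefficients of $D_c$ of degree at most $7c$ vanish. Its remaining coefficients are those of $F(Z_c(u))$, because $b((1-u)^c)$ has degree at most $2c$. Consequently
$$|D_c|\le C_2s^{7c+1}=C_2s\,t^7,$$
with $C_2$ independent of $k$, $e$, and the sheet. Decrease $T_*$ so that $C_2s\le1$ on every sheet. Step 3 then accepts $c(\xi)$ or a smaller integer.

*The sheet does not change.* Whichever integer is accepted, Lemma 3.1 provides a continuous curve $(z',t',a+t'e')$ in $\mathcal Y$ from iterate $k$ to iterate $k+1$. By Lemma 2.2(iii), both iterates lie on the same sheet. Induction proves (i).

*The rate.* With $c=c(\xi)$ and $s_k=t_k^{1/c}$, we now have $s_{k+1}=s_k^3$ and

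$$
z^{(k)}=\xi(s_k,a+t_ke_k)=\xi(s_k,a)+O(s_k^c).\tag{3.5}
$$

Hence $z^{(k)}\to z^*=\xi(0,a)$ and $F(z^*)=0$.

Successive iterates are joined by curves in $\mathcal M$, so $x^*$ lies in the component of $\mathcal M$ containing $x^{\rm in}$. By Step 1, $f$ is not constant there. Admissibility gives $P_{x^*}a\ne0$. By (2.1),
$$\operatorname{grad}f(x^{(k)})=t_k\big(P_{x^*}a+o(1)\big).$$
The gradient is Lipschitz and vanishes at $x^*$, so $t_k=O(\|x^{(k)}-x^*\|)$. The second identity in (2.1) gives $\|\lambda^{(k)}-\lambda^*\|=O(\|x^{(k)}-x^*\|+t_k)$. Therefore

$$
\|x^{(k)}-x^*\|\asymp\|z^{(k)}-z^*\|,\qquad s_k^c=O(\|z^{(k)}-z^*\|).\tag{3.6}
$$

Write $\xi(s,a)=z^*+vs^l+O(s^{l+1})$ with $v\ne0$. We have $1\le l\le c$, because $\|\Psi(\xi(s,a))\|=s^c$ for $s>0$. By (3.5), $\|z^{(k)}-z^*\|=O(s_k^l)$. The matching lower bound follows from (3.5) if $l<c$, and from (3.6) if $l=c$. Thus $\|x^{(k)}-x^*\|\asymp s_k^l$, and $s_{k+1}=s_k^3$ proves (ii). ∎

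### 3.3. Global convergence

**Theorem 3.3.** *Let $A$ be any real symmetric matrix with any partition, and let $f=f_1$. For almost every unit vector $a$ there is an integer $k_0$ with the following property. For every $x^{\rm in}\in\mathcal M$ that is not already a solution, Algorithm 1 generates a sequence converging to a solution $x^*$ of the MEP, and for some constant $C$,*

$$
\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^3\qquad\text{for all sufficiently large }k.\tag{3.7}
$$

*Each iteration with $k\ge k_0$ uses no ascent step, one factorization, and at most $7c$ solves, where $c$ is the winding number of the final sheet.*

*Proof.* Let $a$ be admissible and choose $k_0$ with $2^{-k_0-1}\le T_*$. By (3.3), every iteration terminates. By Lemma 3.1, $t_{k_0}\le T_*$. Proposition 3.2 applies, and the critical points of $f_1$ are the solutions of (1.1). ∎

The theorem of [24] also identifies the limit when the starting point is good. We recover this feature at every solution, including singular saddle points.

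**Theorem 3.4.** *Let $\bar x$ be any solution of the MEP, and let $\mathcal C$ be its connected component in the solution set. Let $f=f_2$; if $\bar x$ is a global maximizer of the MCP, $f=f_1$ is also allowed. There is a neighborhood $\mathcal U$ of $\mathcal C$ in $\mathcal M$ such that, for almost every unit vector $a$ and every $x^{\rm in}\in\mathcal U\setminus\mathcal C$, Algorithm 1 converges to a point $x^*\in\mathcal C$ and (3.7) holds. The cost of late iterations is as in Theorem 3.3. In particular, $x^*=\bar x$ if $\bar x$ is an isolated solution.*

*Proof.* In both cases $f$ attains its maximum $f^*$ over $\mathcal M$ on $\mathcal C$, and every maximizer of $f$ solves the MEP. By (F1), $\mathcal C$ is therefore a component of the critical set of $f$. Choose an open set $\mathcal W\supset\mathcal C$ whose closure contains no other critical point.

By compactness there is $\eta>0$ with
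$$f\le f^*-3\eta\quad\text{and}\quad\|\operatorname{grad}f\|\ge\eta\qquad\text{on }\partial\mathcal W.$$
There is also $\epsilon\in(0,\eta)$ such that $x\in\overline{\mathcal W}$ and $\|\operatorname{grad}f(x)\|\le\epsilon$ imply $f(x)>f^*-\eta$. Put
$$\epsilon'=\min\Big\{\frac{\epsilon}{1+E},\frac{\eta}{2\sqrt m}\Big\},\qquad
\mathcal U=\{x\in\mathcal W:\|\operatorname{grad}f(x)\|<\epsilon'\}.$$

Let $x^{\rm in}\in\mathcal U\setminus\mathcal C$. Then $0<t_k<\epsilon'$ for all $k$. By Lemma 3.1 and (2.1), we have $\|\operatorname{grad}f\|\le\epsilon$ at every $x^{(k)}$ and along the curve of every accepted Newton step. These curves cannot meet $\partial\mathcal W$.

A call of Ascent that starts in $\mathcal W$ starts at a point where $f>f^*-\eta$. Along its curve $g_t$ does not fall below its initial value, while $t\,a^\top x$ varies by at most $2\sqrt m\,t\le\eta$. Hence $f>f^*-2\eta$ on this curve, and it cannot meet $\partial\mathcal W$ either.

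By induction all iterates remain in $\mathcal W$. For admissible $a$, Lemma 3.1 and Proposition 3.2 give convergence with the stated rate and cost. The limit is a critical point in $\overline{\mathcal W}$, so it belongs to $\mathcal C$. ∎

## 4. The cost of an iteration

The cost of a late iteration is governed by the winding number. We first give a criterion for it to equal one.

**Lemma 4.1.** *Let $\xi$ be a sheet with winding number $c$, let $\bar d\in V$ be real, and let $\mathcal N\subset\mathcal Z$ be a real analytic submanifold through $\xi(0,\bar d)$ on which $\Psi=0$. Suppose that, for each real $d$ near $\bar d$,*
$$\operatorname{dist}(\xi(s,d),\mathcal N)=O(s^c)\qquad(s\downarrow0).$$
*Then $c=1$.*

*Proof.* Choose analytic coordinates $(p,q)$ on $\mathcal Z$ near $\xi(0,\bar d)$ in which $\mathcal N=\{q=0\}$. The function $\Phi(p,\hat q,t)=\Psi(p,t\hat q)/t$ extends analytically to $t=0$. By hypothesis the sheet has the form $(p(s,d),s^c\hat q(s,d))$ with $p$ and $\hat q$ analytic, and
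$$\Phi\big(p(s,d),\hat q(s,d),s^c\big)=d .$$
Differentiation with respect to $d$ at $(0,\bar d)$ shows that the $n\times n$ matrix $\partial\Phi/\partial(p,\hat q)$ is nonsingular there. By the implicit function theorem, $\xi(s,\bar d)$ is a power series in $s^c$. The injectivity in Lemma 2.2(ii) forces $c=1$. ∎

A solution $x^*$ is *Morse–Bott* if the nearby solutions form an analytic submanifold whose tangent space at $x^*$ is the kernel of the Riemannian Hessian of $r$. Every solution with nonsingular $G_{x^*}$ is Morse–Bott, by [24, Corollary 3.2].

**Theorem 4.2.** *Let $x^*$ be the limit in Theorem 3.3 or 3.4, and let $c$ be the winding number of the final sheet $\xi$.*

(a) *We have $c\le\prod_{i=1}^m2n_i$ for $f=f_1$, and $c\le(4n)^{2m}$ for $f=f_2$.*

(b) *If $x^*$ is Morse–Bott, then $c=1$ for both objectives.*

(c) *If $m=2$, $f=f_1$, and $x^*$ is a global maximizer of the MCP, then $c\in\{1,3\}$.*

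*Proof.* (a) By Lemma 2.2(ii), the system $F(z)=(ta,0)$ has at least $c$ isolated complex solutions for small $t>0$. We apply (F3).

For $f_1$, use the variable groups $x,\lambda_1,\dots,\lambda_m$. The Bézout number is the coefficient of $\alpha^n\beta_1\cdots\beta_m$ in $(2\alpha)^m\prod_i(\alpha+\beta_i)^{n_i}$, namely $\prod_i2n_i$.

For $f_2$ we have $\nabla f_2=\Lambda(x)Ax+A\Lambda(x)x-A^2x$. Introduce $\rho_1,\dots,\rho_m$ as unknowns and use the groups $x$ and $(\lambda,\rho)$. The coefficient of $\alpha^n\beta^{2m}$ in $(\alpha+\beta)^n(2\alpha)^m(2\alpha+\beta)^m$ is at most $4^m\binom{n+m}{2m}\le(4n)^{2m}$.

(b) If $H$ is the Riemannian Hessian of $f_1$ at $x^*$, then that of $f_2$ is $-H^2$. Both are injective on the normal space to the solution manifold. Hence, near $x^*$, the distance from $x$ to that manifold is $O(\|\operatorname{grad}f(x)\|)$.

Let $\mathcal N$ consist of the pairs $(x,\lambda_f(x))$ with $x$ a nearby solution. By (2.1), $\operatorname{dist}(z,\mathcal N)=O(\|\Psi(z)\|)$ near $z^*$. Lemma 4.1 applies.

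(c) Put $M=\Lambda(x^*)-A$, $K=\ker M$, and $J=\operatorname{diag}\{I_{n_1},-I_{n_2}\}$. By (F4), $M$ is positive semidefinite.

For real $d\in V$, the solution $\xi(0,d)$ depends continuously on $d$. By (F1), its first component $x'$ is again a global maximizer. Thus $x'^\top Mx'=r(x^*)-r(x')=0$, so $x'\in K$ and $\Lambda(x')=\Lambda(x^*)$.

Along the sheet write $\Lambda=\Lambda(x^*)+\mu I+\nu J$ and $t=s^c$. Then $\mu,\nu\to0$ as $t\downarrow0$, and
$$(M+\mu I+\nu J)x=-td,\qquad\|x\|^2=2,\qquad x^\top Jx=0 .$$

Let $K_0$ be the kernel of the compression of $J$ to $K$. Let $K_1$ be its orthogonal complement in $K$, and let $K_2=K^\perp$. For the rest of the proof, subscripts refer to this splitting, and $x=(y_0,y_1,y_2)$. We have $J_{00}=0$ and $J_{01}=0$, while $J_{11}$ is invertible and $M_{22}$ is positive definite. The equations become

$$\mu y_0+\nu J_{02}y_2=-td_0,\tag{4.1}$$
$$(\mu I+\nu J_{11})y_1+\nu J_{12}y_2=-td_1,\tag{4.2}$$
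$$(M_{22}+\mu I)y_2+\nu(J_{20}y_0+J_{21}y_1+J_{22}y_2)=-td_2,\tag{4.3}$$
$$y_1^\top J_{11}y_1+2y_2^\top(J_{20}y_0+J_{21}y_1)+y_2^\top J_{22}y_2=0,\tag{4.4}$$

together with $\|x\|^2=2$. Denote the limit of $x$ by $(\bar y_0,\bar y_1,0)$. By (4.3), $y_2=O(|\nu|+t)$.

*Case 1: $\bar y_1\ne0$ for some real $d$.* The same then holds for nearby $d$. The vectors $(\bar y_0,\bar y_1)$ and $(0,J_{11}\bar y_1)$ are nonzero, and they are orthogonal by (4.4). Equations (4.1) and (4.2) give $|\mu|+|\nu|=O(t+\nu^2)$. Hence $\mu$, $\nu$, and $y_2$ are $O(t)$.

It follows that $(y_0,y_1)$ satisfies
$$\|y_0\|^2+\|y_1\|^2=2,\qquad y_1^\top J_{11}y_1=0$$
up to errors $O(t)$. These two equations have independent gradients at the limit. They define an analytic manifold in $K$ consisting of solutions with multiplier matrix $\Lambda(x^*)$. The sheet is within $O(t)$ of this manifold, so Lemma 4.1 gives $c=1$.

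*Case 2: $\bar y_1=0$ for every real $d$.* Then $\bar y_0\ne0$, and $J_{20}\bar y_0\ne0$ because $J$ is invertible. Hence
$$\kappa:=\bar y_0^\top J_{02}M_{22}^{-1}J_{20}\bar y_0>0 .$$
Equations (4.3), (4.1), and (4.4) give, in this order,

$$
y_2=-\nu\big(M_{22}^{-1}J_{20}\bar y_0+o(1)\big)+O(t),\qquad
\mu=O(\nu^2+t),\qquad
y_1^\top J_{11}y_1=(2\kappa+o(1))\nu+O(t).\tag{4.5}
$$

If $K_1=\{0\}$, then (4.5) shows that $\nu$, $\mu$, and $y_2$ are $O(t)$. Lemma 4.1, applied to the sphere of radius $\sqrt2$ in $K_0$ with the same multipliers, gives $c=1$.

If $K_1\ne\{0\}$, fix a real $d\in V$ with
$$d_0\ne0,\qquad\chi:=d_1^\top J_{11}^{-1}d_1\ne0 .$$
The left side of (4.2) is $o(|\nu|+t)$, since $y_1$ and $y_2$ tend to zero. As $d_1\ne0$, we get $t=o(|\nu|)$, and then $\mu=o(|\nu|)$. Solving (4.2) yields
$$y_1=-(t/\nu)\big(J_{11}^{-1}d_1+o(1)\big)+O(|\nu|).$$
The last relation in (4.5) gives $|\nu|=O(\|y_1\|^2)$, so the term $O(|\nu|)$ is $o(\|y_1\|)$ and can be absorbed. Substituting into that relation, we obtain $\nu^3/t^2\to\chi/(2\kappa)\ne0$.

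Now put
$$t=\sigma^3,\qquad y_1=\sigma\hat y_1,\qquad y_2=\sigma^2\hat y_2,\qquad\nu=\sigma^2\hat\nu,\qquad\mu=\sigma^3\hat\mu .$$
The rescaled quantities are bounded Puiseux series in $\sigma$, so they converge as $\sigma\downarrow0$. Divide (4.1) and (4.2) by $\sigma^3$, and (4.3) and (4.4) by $\sigma^2$. The resulting system is polynomial in $\sigma$ and the unknowns. At $\sigma=0$ it reads

$$\hat\mu y_0=-d_0,\qquad\|y_0\|^2=2,$$
$$\hat\nu J_{11}\hat y_1=-d_1,\qquad M_{22}\hat y_2+\hat\nu J_{20}y_0=0,\qquad\hat y_1^\top J_{11}\hat y_1+2\hat y_2^\top J_{20}y_0=0 .$$

Its Jacobian at the limit is block triangular. The block for $(y_0,\hat\mu)$ is nonsingular because $y_0\ne0$ and $\hat\mu\ne0$. In the other block, $\hat\nu\ne0$ allows us to eliminate $\hat y_1$ and $\hat y_2$. This leaves $\chi\hat\nu^{-2}-2\kappa\hat\nu=0$, whose derivative at the root is $-6\kappa\ne0$.

By the implicit function theorem, the branch is analytic in $\sigma=s^{c/3}$. Every exponent $j$ that occurs in the series $\xi(s,d)$ therefore satisfies $3j/c\in\mathbb Z$. Hence $\xi(\omega^3s,d)=\xi(s,d)$ for $\omega=\exp(2\pi\mathrm i/c)$. Injectivity gives $\omega^3=1$, so $c$ divides $3$. ∎

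Theorems 3.4 and 4.2(c) remove the simple-eigenvalue condition of [24, Theorem 3.4(b)] and keep the cost per iteration at $O(n^3)$.

**Corollary 4.3.** *Let $m=2$, let $A$ be any real symmetric matrix, and let $f=f_1$. There is $\eta>0$ such that, for almost every unit vector $a$ and every $x^{\rm in}\in\mathcal M$ with $0<\max_{\mathcal M}r-r(x^{\rm in})<\eta$, Algorithm 1 converges to a global maximizer and (3.7) holds. Each late iteration uses one factorization and at most $21$ solves.*

*Proof.* Apply Theorem 3.4 to each of the finitely many components of the set of global maximizers. By compactness, the union of the resulting neighborhoods contains $\{r>\max_{\mathcal M}r-\eta\}$ for some $\eta>0$. Theorem 4.2(c) gives $7c\le21$. ∎

## 5. Concluding remarks

For almost every auxiliary direction, the ramified Newton method converges globally and eventually cubically for every symmetric MEP. A singular limit affects the number of solves in a late iteration, but each such iteration still uses one factorization and has order three.

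The analysis has three limitations. The threshold $T_*$ is not explicit, so the initial phase may be long. The general bound on $c$ is exponential in $m$. Finally, the results assume exact arithmetic, and we report no numerical experiments. Near a singular solution the systems (3.2) become ill-conditioned, so a floating-point implementation would need its own error analysis.

## References

[1] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *Trust-region methods on Riemannian manifolds*, Found. Comput. Math., 7 (2007), pp. 303–330.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] M. T. Chu and J. L. Watterson, *On a multivariate eigenvalue problem, Part I: Algebraic theory and a power method*, SIAM J. Sci. Comput., 14 (1993), pp. 1089–1106.

[4] J. Fan, *The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence*, Math. Comp., 81 (2012), pp. 447–466.

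[5] F. Goyens and C. W. Royer, *Riemannian trust-region methods for strict saddle functions with complexity guarantees*, arXiv:2402.07614, 2024.

[6] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[7] M. Hanafi and J. M. F. ten Berge, *Global optimality of the successive Maxbet algorithm*, Psychometrika, 68 (2003), pp. 97–103.

[8] J. D. Hauenstein and C. W. Wampler, *Isosingular sets and deflation*, Found. Comput. Math., 13 (2013), pp. 371–403.

[9] P. Horst, *Relations among m sets of measures*, Psychometrika, 26 (1961), pp. 129–149.

[10] H. Hotelling, *Relations between two sets of variates*, Biometrika, 28 (1936), pp. 321–377.

[11] G. Lecerf, *Quadratic Newton iteration for systems with multiplicity*, Found. Comput. Math., 2 (2002), pp. 247–293.

[12] A. Leykin, J. Verschelde, and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

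[13] T. Lu, Y. Su, and Z. Bai, *2D eigenvalue problem III: Convergence analysis of the 2D Rayleigh quotient iteration*, arXiv:2303.05357, 2023.

[14] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[15] A. P. Morgan, A. J. Sommese, and C. W. Wampler, *A power series method for computing singular solutions to nonlinear analytic systems*, Numer. Math., 63 (1992), pp. 391–409.

[16] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer, 1976.

[17] D. Nguyen, *Lagrange multipliers and Rayleigh quotient iteration in constrained type equations*, arXiv:1908.00639, 2019.

[18] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984), pp. 555–560.

[19] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: Four equivalent conditions for C² functions*, Math. Program., 2025.

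[20] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), pp. 1008–1025.

[21] E. Schröder, *Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen*, Math. Ann., 2 (1870), pp. 317–365.

[22] A. J. Sommese and C. W. Wampler, *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*, World Scientific, 2005.

[23] J. Stoer, M. Wechs, and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 832–862.

[24] L.-H. Zhang, *Riemannian Newton method for the multivariate eigenvalue problem*, SIAM J. Matrix Anal. Appl., 31 (2010), DOI 10.1137/100788975.

[25] L.-H. Zhang and L.-Z. Liao, *An alternating variable method for the maximal correlation problem*, J. Global Optim., 54 (2012), pp. 199–218.
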